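\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\newtheorem{ass}[thm]{Assumption}
\newenvironment{prf}{\par\noindent\emph{Proof.}\ }{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{Sharp smoothness thresholds for Bayesian inverse problems
with discretely orthogonal bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a mildly ill-posed linear inverse problem of degree $p$, in which a signal of smoothness $\beta$ relative to the singular basis is observed at $n$ points. The first $n-1$ conjugate basis functions are assumed to be orthonormal on these points. Gugushvili, van der Vaart and Yan obtained the white noise posterior contraction rate for $\beta+p>1/2$ under an additional assumption on aliasing, and for $\beta+p\ge1$ if the aliasing coefficients are merely bounded. We determine what holds without the additional assumption. It is superfluous on the uniform grid, provided orthogonality holds at every sample size. For general designs the threshold $1$ cannot be lowered. For uniformly bounded bases the sharp threshold is $(1+\sqrt5)/4$. It is attained by a rearrangement of the sine basis on the uniform grid, along a sequence of prime sample sizes. For this basis and $1/2<\beta+p<(1+\sqrt5)/4$, the minimax rate is polynomially slower than in white noise, and some undersmoothing priors have asymptotic coverage zero at a fixed signal. We also find the worst-case minimax rates when only of order $n^{1/q}$ basis functions are orthonormal on the design. Suitably scaled Gaussian priors attain these rates.
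\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Much of the statistical theory of linear inverse problems concerns the white noise model $Y=Af+n^{-1/2}W$. If the singular values of $A$ decay as $k^{-p}$ and $f$ has smoothness $\beta$ relative to the singular basis, the minimax rate in this model is $n^{-\beta/(2\beta+2p+1)}$, see \cite{cavalier}. Suitable Gaussian priors attain it, and undersmoothing priors give conservative credible sets, see \cite{knapik}.

Gugushvili, van der Vaart and Yan \cite{gvy} carried these results over to the model
\begin{equation}
\label{eq:model}
Y_i=Af(x_i)+\xi_i,\qquad i=1,\dots,n,
\end{equation}
with design points $x_i=i/n$ and independent standard Gaussian errors. They note that other designs may be used as well. Their Assumption~2.11 on the conjugate basis $\{\psi_k\}$ of $A$ has two parts. The first is discrete orthogonality: $\psi_1,\dots,\psi_{n-1}$ are orthonormal for the empirical inner product. The second restricts aliasing: in each later block of $n$ basis functions, only one has a nonzero empirical inner product with a given $\psi_k$, and this product is bounded. Writing
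\[
s:=\beta+p,
\]
they obtain the white noise results for $s>1/2$. Their Remark~3.2 states that if the second part is replaced by a bound on all the inner products, then the contraction rates persist under the stronger condition $s\ge1$. No lower bound is given.

We show how far these conditions can be weakened. We require discrete orthogonality for only of order $n^{1/q}$ functions, where $q\ge1$, and we study three settings, defined precisely in Assumption~\ref{ass:cases}. For $s>1/2$, the following table gives the necessary and sufficient condition for the white noise rate to be attainable for all bases and designs in a setting.
\begin{center}
\begin{tabular}{lll}
\hline
Setting & General $q$ & $q=1$\\
\hline
(A) bounded aliasing coefficients & $q\le 2s-1$ & $s\ge1$\\
(B) uniformly bounded basis & $q\le 2s-\frac1{2s}$ & $s\ge\frac{1+\sqrt5}{4}$\\
(C) nested designs & $q\le 2s+1-\frac1{2s}$ & all $s>\frac12$\\[2pt]
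\hline
\end{tabular}
\end{center}
In (C) the basis is also assumed to be bounded if $q\ge2s$. This is no restriction for $q=1$. Hence the second part of the assumption in \cite{gvy} is not needed when the first holds on the grid $\{i/n\}$ for every $n$. For general designs, on the other hand, the condition $s\ge1$ is sharp, and boundedness of the basis lowers it exactly to half the golden ratio, $0.809\ldots$ In each setting we also find the worst-case minimax rate when the condition fails, and show that the prior of \cite{gvy} attains it after rescaling. The lower bounds apply to all estimators. In setting (C) the lower bound holds along a subsequence.

Our main example uses the sine basis and the uniform grid, as does the heat equation example in \cite{gvy}, but lists the sines in a different order. It is discretely orthogonal along any prescribed sequence of primes with summable reciprocals. For $1/2<s<(1+\sqrt5)/4$ it has a slower minimax rate than the white noise model, and undersmoothing no longer ensures coverage. For some such $\beta$ and $p$, the prior whose regularity matches the truth is inconsistent.

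We are not aware of earlier lower bounds for these settings. The subsequent work in \cite[Chapter~8]{yan} allows more general priors, under assumptions on interpolation at the design points. Rei\ss\ \cite{reiss} bounds the Le Cam distance between regression and white noise under discrete orthogonality by an interpolation error, and evaluates this for classical bases. Rates consisting of a noise term and a sampling term are derived in \cite{devore} for direct regression over Besov balls. Noiseless recovery below the Sobolev embedding threshold is studied in \cite{kolomoitsev}.

Our upper bound on the aliasing error in setting (B) is the classical estimate through the uniform norm, see \cite{sloan} and \cite{groechenig}. It loses half an order of smoothness, a loss that well chosen points avoid in noiseless recovery, see \cite{dku}. Our examples show that the loss does occur under exact orthogonality. They use functions that vanish on the design because frequencies coincide there, a standard device that is applied to lattice designs in \cite{bkuv}. The difficulty is to create many coincidences while preserving orthogonality at infinitely many sample sizes. For this we adapt a sieve argument from the theory of $\mathcal B$-free integers, see \cite{erdos}, and use the continuous independent functions of Steinhaus \cite{steinhaus}. The calculations with the Gaussian posterior follow \cite{knapik} and \cite{gvy}.

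Section~\ref{sec:model} states the assumptions and derives the sequence model. The results on rates and credible sets are in Section~\ref{sec:main}, and Section~\ref{sec:examples} evaluates them for particular parameter values. They are proved in Section~\ref{sec:proofs}, with the help of the lemmas and constructions in Section~\ref{sec:aux}.

\subsection{Notation}
We write $a_n\lesssim b_n$ if $a_n\le Cb_n$ for all large $n$, with $C$ independent of $n$ and of the signal in the ball under consideration. Further, $a_n\asymp b_n$ means $a_n\lesssim b_n\lesssim a_n$, and $a_n\ll b_n$ means $a_n/b_n\to0$. The norm of $L^2[0,1]$ is $\|\cdot\|$, the cardinality of a set $G$ is $\#G$, and $e_\nu(x):=\sqrt2\sin(\nu\pi x)$. A \emph{rearranged sine basis} is a sequence $\psi_j=e_{\nu_j}$, where $(\nu_j)$ is a permutation of $\mathbb N=\{1,2,\dots\}$. The \emph{uniform grid} is $\{i/n:1\le i\le n\}$.

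\section{Sequence model}
\label{sec:model}

\subsection{Singular value decomposition}
Let $\{\varphi_k\}$ be an orthonormal basis of $L^2[0,1]$, let $\{\psi_k\}$ be an orthonormal system of continuous functions, and let $A\varphi_k=a_k\psi_k$. For $f=\sum_kf_k\varphi_k$ put
\[
\|f\|_\beta^2:=\sum_kk^{2\beta}f_k^2,\qquad
S^\beta:=\{f:\|f\|_\beta<\infty\},\qquad
\B:=\{f:\|f\|_\beta\le1\}.
\]
As in \cite{gvy}, smoothness refers to the ordering of the singular basis. In our examples $S^\beta$ therefore need not be a classical Sobolev space.

For each $n$ in an infinite set $\I\subset\{4,5,\dots\}$ of sample sizes we are given a design $X_n=\{x_1,\dots,x_n\}\subset[0,1]$ of $n$ distinct points. All limits are taken along $\I$. We write
\[
\langle g,h\rangle_n:=\frac1n\sum_{x\in X_n}g(x)h(x),\qquad \|g\|_n^2:=\langle g,g\rangle_n,
\]
and we call $\{\psi_k\}$ together with the designs a \emph{system}. We fix $q\ge1$ and integers $N=N_n$ such that $4\le N_n\le n$ and $N_n\asymp n^{1/q}$.

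\begin{ass}
\label{ass:basic}
The singular values are positive with $a_k\asymp k^{-p}$, where $p>0$, $\beta>0$ and $s=\beta+p>1/2$. The series $\sum_jj^{-2s}\psi_j(x)^2$ converges at each design point, and
\begin{equation}
\label{eq:DO}
\langle\psi_j,\psi_k\rangle_n=\delta_{jk},\qquad 1\le j,k<N_n,\quad n\in\I.
\end{equation}
\end{ass}

For $f\in S^\beta$ the series $\sum_ja_jf_j\psi_j(x)$ then converges absolutely at the design points, and this defines $Af(x_i)$ in \eqref{eq:model}. For a uniformly bounded basis the convergence is automatic and uniform in $x$. The setting of \cite{gvy} is $N_n=n$. Smaller $N_n$ are of interest because exact orthogonality in general requires many more points than functions, see \cite{ku}.

\begin{rem}
The restriction $s>1/2$ is needed already for the ordinary sine basis. On the uniform grid $e_{2ln+1}=e_1$ for all $l$. If $s\le1/2$, then $\sum_ll^{-2s}=\infty$, so there are finite sums $v$ with arbitrarily small $\|v\|_\beta$ and $Av=e_1$ on the grid. No estimator is then uniformly consistent on $\B$.
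\end{rem}

\begin{ass}
\label{ass:cases}
For some constant $M$, one of the following holds.
\begin{enumerate}[(A)]
\item $|\langle\psi_j,\psi_k\rangle_n|\le M$ for all $k<N_n\le j$ and $n\in\I$.
\item $\|\psi_j\|_\infty\le M$ for all $j$.
\item For each $n\in\I$ there is $n'\in\I$ with $n<n'\le Mn$ and $X_n\subset X_{n'}$. If $q\ge2s$, then also $\|\psi_j\|_\infty\le M$ for all $j$.
\end{enumerate}
\end{ass}

Case (A) with $M=1$ is the hypothesis of \cite[Remark~3.2]{gvy}. If $\I$ contains all $n\ge4$, then the uniform grids are nested as in (C), with $n'=2n$. So are the midpoint grids $\{(i-1/2)/n\}$, with $n'=3n$.

We attach three exponents to each case:
\begin{equation}
\label{eq:exponents}
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccc}
 &\theta&\kappa&q^*\\ \hline
\text{(A)}&\frac12&\frac{2s-1}{2q}&2s-1\\
\text{(B)}&0&\frac{2s-1}{2q}&2s-\frac1{2s}\\
\text{(C)}&0&\frac{2s-1}{2(q-1)}&2s+1-\frac1{2s}
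\end{array}
\end{equation}
In case (C) this value of $\kappa$ is used for $q>2s$. For $q\le2s$ we instead fix any $\kappa\in(s/(2s+1),1/2)$. Direct substitution shows that in every case
\begin{equation}
\label{eq:critical}
q\le q^*\quad\Longleftrightarrow\quad\frac{\kappa}{s+\theta}\ge\frac1{2s+1},
\qquad\text{and}\qquad
\frac{\kappa}{s+\theta}\wedge\frac1{2s+1}<\frac1q .
\end{equation}

\subsection{Sequence formulation and posterior}
Put $\tilde f:=\sum_{j\ge N}f_j\varphi_j$ and $R_k:=\langle A\tilde f,\psi_k\rangle_n$. By \eqref{eq:DO},
\begin{equation}
\label{eq:seq}
U_k:=\frac1n\sum_{i=1}^nY_i\psi_k(x_i)=a_kf_k+R_k+\frac{\zeta_k}{\sqrt n},\qquad k<N,
\end{equation}
where the $\zeta_k$ are independent standard Gaussian variables.

\begin{lem}[aliasing error]
\label{lem:alias}
Let Assumptions~\ref{ass:basic} and \ref{ass:cases} hold. Uniformly in $f\in\B$, we have $\max_{k<N}|R_k|\lesssim n^{-\kappa}$ in case (A), and
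\[
\Big(\sum_{k<N}R_k^2\Big)^{1/2}\le\|A\tilde f\|_n\lesssim n^{-\kappa}
\]
in cases (B) and (C).
\end{lem}

We use the truncated series prior of \cite{gvy}. Under it the coordinates $f_k$, $k<N$, are independent $\mathcal N(0,\lambda_k)$ variables with $\lambda_k=\rho_n^2k^{-1-2\alpha}$, and the other coordinates vanish. It is convenient to describe the scaling $\rho_n$ through the effective dimension
\[
K=K_n:=(\rho_n^2n)^{1/u},\qquad u:=2\alpha+2p+1.
\]

\begin{ass}
\label{ass:prior}
We have $\alpha>0$, $\beta\le u$, $K_n\to\infty$, and $K_n\le N_n$ for large $n$.
\end{ass}

Put $c_k:=na_k^2\lambda_k/(1+na_k^2\lambda_k)$ for $k<N$. Since $na_k^2\lambda_k\asymp(K/k)^u$,
\begin{equation}
\label{eq:ck}
c_k\asymp1\wedge(K/k)^u,\qquad 1-c_k\asymp1\wedge(k/K)^u .
\end{equation}
On the support of the prior $\tilde f=0$, and $(U_k)_{k<N}$ is sufficient. Under the posterior $\Pi_n(\cdot\,|\,Y)$ the coordinates $f_k$, $k<N$, are therefore independent $\mathcal N(\hat f_k,\sigma_k^2)$ variables, where
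\[
\hat f_k=\frac{c_kU_k}{a_k},\qquad\sigma_k^2=\frac{c_k}{na_k^2}.
\]
Under a true signal $f_0$ the posterior mean satisfies $\hat f-f_0=b+W_n$. Here $W_n:=\sum_{k<N}\tau_k\zeta_k\varphi_k$ with $\tau_k:=c_k/(\sqrt na_k)$, and the bias $b=b(f_0)$ has coordinates
\begin{equation}
\label{eq:bias}
b_k=-(1-c_k)f_{0,k}+\frac{c_kR_k}{a_k}\quad(k<N),\qquad b_k=-f_{0,k}\quad(k\ge N).
\end{equation}

\section{Main results}
\label{sec:main}

\subsection{Contraction rates}
Define
\[
\varepsilon_n^*:=n^{-\beta/(2s+1)}\vee n^{-\beta\kappa/(s+\theta)}.
\]
By \eqref{eq:critical}, this is the white noise rate if $q\le q^*$, and it is polynomially slower otherwise.

\begin{thm}[Posterior contraction]
\label{thm:upper}
Let Assumptions~\ref{ass:basic}, \ref{ass:cases} and \ref{ass:prior} hold. For every $M_n\to\infty$,
\[
\sup_{f_0\in\B}\E_{f_0}\Pi_n\big(f:\|f-f_0\|\ge M_n\varepsilon_n\,|\,Y\big)\to0,
\]
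where
\begin{equation}
\label{eq:rate}
\varepsilon_n=K^{-\beta}+K^{p+1/2}n^{-1/2}+K^{p+\theta}n^{-\kappa}.
\end{equation}
Also $\sup_{f_0\in\B}\E_{f_0}\|\hat f-f_0\|^2\lesssim\varepsilon_n^2$. In particular,
\begin{enumerate}[(i.)]
\item if $q\le q^*$, the third term in \eqref{eq:rate} is at most the sum of the first two;
\item for every $q\geq 1$, the scaling $K\asymp n^{1/(2s+1)}\wedge n^{\kappa/(s+\theta)}$ is admissible and gives $\varepsilon_n\asymp\varepsilon_n^*$.
\end{enumerate}
\end{thm}

The first two terms in \eqref{eq:rate} make up the rate found in \cite{knapik} and \cite{gvy}. When $q>q^*$, the best scaling smooths more than it would in white noise. The next theorem shows that no other procedure can improve on $\varepsilon_n^*$ under our assumptions. Let
\[
\mathcal R_n:=\inf_{T_n}\sup_{f_0\in\B}\big(\E_{f_0}\|T_n-f_0\|^2\big)^{1/2},
\]
where the infimum is over all estimators. These may depend on $A$, on $\beta$ and on the design.

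\begin{thm}[Lower bounds]
\label{thm:lower}
Fix $\beta$, $(a_k)$ and $(N_n)$ as in Section~\ref{sec:model}. If $q\le q^*$, then $\mathcal R_n\gtrsim\varepsilon_n^*$ for every system satisfying Assumption~\ref{ass:basic}. If $q>q^*$, there are systems that satisfy Assumption~\ref{ass:basic} and the indicated case of Assumption~\ref{ass:cases}, as follows.
\begin{enumerate}[(i.)]
\item In case (A) with $M=1$, and in case (B) with $M=\sqrt2$: a system with $\I=\{4,5,\dots\}$ and $\mathcal R_n\gtrsim\varepsilon_n^*$.
\item In case (B): a rearranged sine basis on the uniform grid with $\mathcal R_n\gtrsim\varepsilon_n^*$, where $\I$ is any given infinite set of primes $n\ge5$ with $\sum_{n\in\I}1/n<\infty$.
\item In case (C): a rearranged sine basis on the uniform grid with $\I=\{4,5,\dots\}$, such that $\mathcal R_n\gtrsim\varepsilon_n^*$ along a subsequence.
\end{enumerate}
In these systems $Af$ is continuous for all $f\in S^\beta$. At the sample sizes concerned, $\B$ contains two signals at distance $\gtrsim\varepsilon_n^*$ under which the data have the same law.
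\end{thm}

By the last statement, no posterior can contract uniformly at a faster rate in these systems, whatever the prior. For $q=1$ and $1/2<s<(1+\sqrt5)/4$, part (i.) gives a slow example at all sample sizes, and part (ii.) gives one on the uniform grid. No slow example has both features, since it would fall under case (C) of Theorem~\ref{thm:upper}.

\begin{rem}
In case (B), asymptotic equivalence with white noise over $\B$ holds for all systems if and only if $q<2s-1$, that is, $\kappa>1/2$. Indeed, deleting $\tilde f$ changes the laws in the two experiments by at most $\sqrt n\|A\tilde f\|_n$ and $\sqrt n\|A\tilde f\|$ in total variation. Both are $O(n^{1/2-\kappa})$, and the resulting experiments are equivalent by sufficiency. This is the argument of \cite{reiss}. Conversely, the construction in Section~\ref{sec:proof-lower} with $L_n=2$ gives $h\in\B$ with $Ah=0$ on $X_n$ and $\|Ah\|\gtrsim n^{-\kappa}$. If $\kappa\le1/2$, then $h$ can be tested against $0$ with nontrivial power in white noise, but not in \eqref{eq:model}. Thus for $q=1$ and $(1+\sqrt5)/4\le s\le1$ the white noise rates hold, although equivalence may fail.
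\end{rem}

\subsection{Credible sets}
Fix $\gamma\in(0,1)$. The credible ball is $\{f:\|f-\hat f\|\le r_{n,\gamma}\}$, with the deterministic radius $r_{n,\gamma}$ that gives it posterior mass $1-\gamma$. Its coverage at $f_0$ is $\mathbb P_{f_0}(\|\hat f-f_0\|\le r_{n,\gamma})$. In white noise the coverage tends to one uniformly on $\B$ for every undersmoothing prior, that is, when $K\gg n^{1/(2s+1)}$. Here a second condition is needed.

\begin{thm}[Credible sets]
\label{thm:cover}
Let the prior satisfy Assumption~\ref{ass:prior}, and fix a case of Assumption~\ref{ass:cases}.
\begin{enumerate}[(i.)]
\item Suppose that $K\gg n^{1/(2s+1)}$ and $K^{1-2\theta}\gg n^{1-2\kappa}$. For every system in this case that satisfies Assumption~\ref{ass:basic}, the coverage tends to $1$ uniformly on $\B$.
\item Suppose that $K^{1-2\theta}\ll n^{1-2\kappa}$, and in case (C) that $q>2s$. There is such a system for which the coverage tends to $0$ along some $f_0^n\in\B$. In case (C) this holds along a subsequence.
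\end{enumerate}
\end{thm}

In cases (B) and (C) with $q\le q^*$, the second condition in (i.) follows from the first, so undersmoothing is as safe as in white noise. For $q>q^*$, part (ii.) applies to the rate-optimal priors and to a range of undersmoothing priors. In case (A) it then applies to every prior satisfying Assumption~\ref{ass:prior}.

The systems in Theorems~\ref{thm:lower} and \ref{thm:cover} depend on the smoothness or on the prior. Our last result gives a single basis that exhibits the threshold for all $\beta$ and $p$.

\begin{thm}[A basis with threshold $(1+\sqrt5)/4$]
\label{thm:golden}
Let $\I$ be an infinite set of primes $n\ge5$ with $\sum_{n\in\I}1/n<\infty$. There is a rearranged sine basis that satisfies \eqref{eq:DO} on the uniform grid with $N_n=n$, and has the following properties for all $\beta,p>0$ with $s>1/2$ and all $a_k\asymp k^{-p}$.
\begin{enumerate}[(i.)]
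\item If $s\ge(1+\sqrt5)/4$, then $\mathcal R_n\asymp n^{-\beta/(2s+1)}$. Otherwise
\[
n^{-\beta/(2s+1)}\ll(n^{2s-1}\log n)^{-\beta/(2s)}\lesssim\mathcal R_n\lesssim n^{-\beta(2s-1)/(2s)}.
\]
\item Let $s<(1+\sqrt5)/4$, $\rho_n=1$ and $0<\alpha\le\beta$. The number
\[
\alpha_0:=\frac1{4(1-s)}-p-\frac12
\]
is smaller than $\beta$. If $\alpha<\alpha_0$, the coverage tends to $1$ uniformly on $\B$. If $\alpha>\alpha_0$, it tends to $0$ at the fixed signal $f_0\in S^\beta$ with
\begin{equation}
\label{eq:f0}
f_{0,j}=\frac{j^{-\beta-1/2}}{\log(j+1)} .
\end{equation}
\item In the setting of (ii.), suppose that $p>(s-1/2)(2\alpha+2p+1)$. Then for the signal \eqref{eq:f0} and every $C>0$,
\[
\E_{f_0}\Pi_n(f:\|f-f_0\|\le C\,|\,Y)\to0 .
\]
\end{enumerate}
\end{thm}

\begin{rem}
The loss in (i.) is caused by the design. For independent uniform design points, $U_k$ is unbiased for $a_kf_k$ and has variance at most $(1+2\|Af\|^2)/n$. A projection estimator then attains the white noise rate for all $\beta$ and $p$. See \cite{bm} for the general theory with random design. An exactly orthogonal design can thus be polynomially worse than a random one.
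\end{rem}

\section{Examples}
\label{sec:examples}

In the first two examples we use the basis of Theorem~\ref{thm:golden} and $\rho_n=1$. We take $\varphi_k=\psi_k$, so that $A$ is a Fourier sine multiplier. One possible $\I$ consists of the $l^2$-th primes, $l\ge2$. The ratio of its consecutive elements tends to one.

\begin{exa}[loss of coverage]
Let $\beta=1/2$ and $p=1/4$. The white noise rate is $n^{-1/5}$, whereas the minimax rate is $n^{-1/6}$ up to a logarithmic factor. The rate $n^{-1/6}$ is attained with $\alpha=3/4$. In white noise every $\alpha<1/2$ gives asymptotic coverage one. Here this remains true for $\alpha<1/4$, but for $1/4<\alpha\le1/2$ the coverage at \eqref{eq:f0} tends to zero.
\end{exa}

\begin{exa}[inconsistency]
Let $\beta=1/10$ and $p=1/2$. The white noise rate is $n^{-1/22}$, and the minimax rate is $n^{-1/60}$ up to a logarithmic factor. Although $\beta+p>1/2$, the posterior is inconsistent at \eqref{eq:f0} for every $0<\alpha\le\beta$.
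\end{exa}

\begin{exa}[number of orthogonal functions]
Let $\beta=p=1$, so that the optimal effective dimension is $n^{1/5}$. The smallest power $N_n\asymp n^{1/q}$ that guarantees the white noise rate is $n^{1/3}$ in case (A), $n^{4/15}$ in case (B) and $n^{4/19}$ in case (C).
\end{exa}

\section{Proofs}
\label{sec:proofs}

Throughout this section and the next, $v_n:=K^{p+1/2}n^{-1/2}$.

\subsection{Proof of Lemma~\ref{lem:alias}}
Put $g_j=a_jf_j$, so that $\sum_jj^{2s}g_j^2\lesssim1$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:l1}
\sum_{j\ge J}|g_j|\lesssim J^{1/2-s}.
\end{equation}
In cases (A) and (B) we have $N^{1/2-s}\asymp n^{-\kappa}$. In case (A), $|R_k|\le M\sum_{j\ge N}|g_j|$, which gives the claim. The bound $\sum_{k<N}R_k^2\le\|A\tilde f\|_n^2$ is Bessel's inequality. In case (B), $\|A\tilde f\|_n\le M\sum_{j\ge N}|g_j|$, and we again apply \eqref{eq:l1}.

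In case (C), let $g_{[J]}:=\sum_{J\le j<2J}g_j\psi_j$ for $J=N,2N,4N,\dots$ Choose $n=n_0<n_1<\cdots$ in $\I$ with nested designs and $n_{l+1}\le Mn_l$. Let $l$ be the first index with $N_{n_l}\ge2J$. Then $l\ge1$ and $N_{n_{l-1}}<2J$, so that $n_l\lesssim J^q$. Using $X_n\subset X_{n_l}$ and \eqref{eq:DO} at sample size $n_l$, we get
\begin{equation}
\label{eq:block}
\|g_{[J]}\|_n^2\le\frac{n_l}{n}\|g_{[J]}\|_{n_l}^2
=\frac{n_l}n\sum_{J\le j<2J}g_j^2\lesssim\frac{J^{q-2s}}n .
\end{equation}
If $q<2s$, summing the square roots over $J$ gives $\|A\tilde f\|_n\lesssim n^{-1/2}\le n^{-\kappa}$.

If $q\ge2s$, the basis is bounded, so also $\|g_{[J]}\|_n\lesssim J^{1/2-s}$ by \eqref{eq:l1}. The two bounds agree at $J_0=n^{1/(q-1)}$. We use \eqref{eq:block} for $J\le J_0$ and the other bound for $J>J_0$. For $q>2s$ both series are geometric, with sum $\lesssim J_0^{1/2-s}=n^{-\kappa}$. For $q=2s$ the sum is $\lesssim n^{-1/2}\log n\lesssim n^{-\kappa}$.

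\subsection{Proof of Theorem~\ref{thm:upper}}
By \eqref{eq:ck} and $\beta\le u$, we have $(1-c_k)k^{-\beta}\lesssim K^{-\beta}$ for $k<N$. For $k\ge N$ we have $k^{-\beta}\le K^{-\beta}$. Hence the terms of \eqref{eq:bias} that do not involve $R_k$ have norm $\lesssim K^{-\beta}$.

In case (A), Lemmas~\ref{lem:alias} and \ref{lem:spread} give
\[
\sum_{k<N}\frac{c_k^2R_k^2}{a_k^2}\lesssim n^{1-2\kappa}\sum_{k<N}\tau_k^2\lesssim K^{2p+1}n^{-2\kappa}.
\]
In cases (B) and (C) the same sum is $\lesssim K^{2p}n^{-2\kappa}$, because $\max_kc_k/a_k\lesssim K^p$ by \eqref{eq:ck}. Therefore
\begin{equation}
\label{eq:biasbound}
\sup_{f_0\in\B}\|b(f_0)\|\lesssim K^{-\beta}+K^{p+\theta}n^{-\kappa}.
\end{equation}
Together with Lemma~\ref{lem:spread} this yields
\[
\E_{f_0}\int\|f-f_0\|^2\,d\Pi_n(f|Y)=\|b\|^2+\sum_{k<N}\tau_k^2+\sum_{k<N}\sigma_k^2\lesssim\varepsilon_n^2 .
\]
The first two terms form the risk of $\hat f$, and Markov's inequality gives the contraction statement.

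For (i.), let $K_0=n^{1/(2s+1)}$. By \eqref{eq:critical} the third term of \eqref{eq:rate} is at most $K_0^{-\beta}(K/K_0)^{p+\theta}$. If $K\le K_0$, this is at most $K^{-\beta}$. If $K>K_0$, it is at most $K_0^{-\beta}(K/K_0)^{p+1/2}=v_n$.

In (ii.) we have $K\ll N$ by \eqref{eq:critical}, and $K^{-\beta}\asymp\varepsilon_n^*$. The bounds $K\lesssim K_0$ and $K\lesssim n^{\kappa/(s+\theta)}$ show, respectively, that the second and third terms are $\lesssim K^{-\beta}$.

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{sec:proof-lower}
First let $q\le q^*$, and put $L=\lceil n^{1/(2s+1)}\rceil$. By \eqref{eq:critical}, $2L<N$ for large $n$. Take $f_k=\pm cL^{-\beta-1/2}$ with independent uniform signs for $L<k\le2L$, and $f_k=0$ otherwise. For small $c>0$ these signals lie in $\B$. They satisfy $\tilde f=0$, so the independent variables \eqref{eq:seq} are sufficient and $R_k=0$. Since $\sqrt na_k|f_k|\lesssim1$, every test for the sign of $f_k$ has average error probability bounded away from zero. The Bayes risk is thus $\gtrsim\sum_kf_k^2\asymp L^{-2\beta}\asymp(\varepsilon_n^*)^2$.

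Next we construct the systems, in a form that will be used again. Let $L_n$ be positive even integers with $2L_n\le N_n$. Put $F_n=\{L_n,\dots,2L_n-1\}$ in case (A), and $F_n=\{L_n\}$ in cases (B) and (C). Each system below folds a set $G_n\subset[J_n,2J_n]$ onto $F_n$, in the sense of Definition~\ref{def:fold}.
\begin{enumerate}[(i.)]
\item Apply Lemma~\ref{lem:peano}, and take $J_n=N_n$ and $G_n=\{N_n,\dots,2N_n\}$. All $\langle\psi_j,\psi_k\rangle_n$ with $k<N_n\le j$ equal $0$ or $1$, and in case (B) we have $\|\psi_j\|_\infty\le\sqrt2$. At a design point the sequence $\psi_j(x)$ is eventually constant, so the series in Assumption~\ref{ass:basic} converges.
\item Apply Lemma~\ref{lem:primes} with $t(j,n)=L_n$. Take $J_n=N_n$, and let $G_n$ consist of the even integers in $[N_n,2N_n]$ outside $E$. At most two elements of $E$ lie in this interval.
\item For $q>2s$, apply Lemma~\ref{lem:all}. Along its subsequence take $G_n=\{J_n+1,\dots,2J_n\}$, where $J_n\asymp n^{1/(q-1)}$.
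\end{enumerate}
In all three $\#G_n\asymp J_n$, so Lemma~\ref{lem:fold} applies with
\begin{equation}
\label{eq:delta}
\delta\asymp J_n^{1/2-s}\asymp n^{-\kappa}.
\end{equation}

Now let $q>q^*$. In case (C) this implies $q>2s$. By \eqref{eq:critical} we may choose $L_n\asymp n^{\kappa/(s+\theta)}$, taking $L_n=2$ for the first few $n$. Lemma~\ref{lem:fold}(i.) gives $h\in\B$ with $Ah=0$ on $X_n$ and $\|h\|\gtrsim L_n^{-\beta}\asymp\varepsilon_n^*$. The data have the same law under $h$ and $-h$, whence $\mathcal R_n\ge\|h\|$.

Continuity of $Af$ is clear for the bounded systems. In case (A) we have $L_n\asymp N_n^{(2s-1)/(2s+1)}$, so Lemma~\ref{lem:peano} gives $\|\psi_j\|_\infty\lesssim j^{(2s-1)/(2s+1)}$. Since $2(2s-1)/(2s+1)<2s-1$, the series $\sum_jj^{-2s}\|\psi_j\|_\infty^2$ converges. Hence the series for $Af$ converges uniformly.

\subsection{Proof of Theorem~\ref{thm:cover}}
We have
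\[
\frac{K^{-2\beta}}{v_n^2}=\frac n{K^{2s+1}},\qquad
\frac{K^{2p+2\theta}n^{-2\kappa}}{v_n^2}=\frac{n^{1-2\kappa}}{K^{1-2\theta}}.
\]
In (i.) both ratios tend to zero, and the claim follows from \eqref{eq:biasbound} and Lemma~\ref{lem:spread}.

For (ii.), use a system from Section~\ref{sec:proof-lower} with $L_n=2\lfloor K_n/4\rfloor$ for large $n$. By Lemma~\ref{lem:fold}(ii.) and \eqref{eq:delta}, there are $f_0^n\in\B$ with $\|b(f_0^n)\|\gtrsim K^{p+\theta}n^{-\kappa}\gg v_n$. Lemma~\ref{lem:spread} finishes the proof.

\subsection{Proof of Theorem~\ref{thm:golden}}
Put $m_n=\lfloor\log_2n\rfloor-1$. For even $j\ge n$ let $t(j,n)=2^i$, where $i\in\{1,\dots,m_n\}$ and $i\equiv j/2\pmod{m_n}$. Take the basis given by Lemma~\ref{lem:primes} with $N_n=n$. It depends only on $\I$, and it satisfies case (B) with $q=1$ and $\kappa=s-1/2$. For each $L\in\{2,4,8,\dots,2^{m_n}\}$ it folds the set
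\[
G_{n,L}:=\{j\in[n,2n]:j\text{ even},\ j\notin E,\ t(j,n)=L\}
\]
onto $\{L\}$, and $\#G_{n,L}\asymp n/\log n$ uniformly in $L$.

(i.) The inequality $1\le q^*$ reads $4s^2-2s-1\ge0$, that is, $s\ge(1+\sqrt5)/4$. The upper bounds follow from Theorem~\ref{thm:upper}(ii.), and the lower bound in this range follows from Theorem~\ref{thm:lower}. For smaller $s$, apply Lemma~\ref{lem:fold}(i.) to $G_{n,L}$, for which $\delta\asymp(n^{2s-1}\log n)^{-1/2}$. Choosing a power of two $L\asymp(n^{2s-1}\log n)^{1/(2s)}\ll n$ gives $\mathcal R_n\gtrsim L^{-\beta}$.

(ii.) Here $K=n^{1/u}$, and Assumption~\ref{ass:prior} holds because $\beta<1<u$. The inequality $\alpha_0<\beta$ is equivalent to $4s^2-2s-1<0$. Further, $\alpha<\alpha_0$ is equivalent to $1/u>2-2s=1-2\kappa$. The first claim on coverage thus follows from Theorem~\ref{thm:cover}(i.).

For the second, let $f_0$ be given by \eqref{eq:f0}, and let $L$ be the power of two with $L\le K<2L$. Consider
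\[
R_L=\sum_{j\ge n}a_jf_{0,j}\langle\psi_j,\psi_L\rangle_n .
\]
Odd indices $j$ contribute nothing, by \eqref{eq:sine} and because the permutation preserves parity. For even $j\notin E$ the inner product is $1$ if $t(j,n)=L$, and $0$ otherwise. The indices in $E$ grow at least geometrically, so they contribute $O(n^{-s-1/2})$ in total. Since all $a_jf_{0,j}$ are positive,
\[
R_L\ge\sum_{j\in G_{n,L}}a_jf_{0,j}-O(n^{-s-1/2})\gtrsim\frac{n^{1/2-s}}{(\log n)^2}.
\]
As $\alpha\le\beta$, we have $K\ge n^{1/(2s+1)}$, and so $f_{0,L}\lesssim K^pK^{-s-1/2}\le K^pn^{-1/2}$. Because $s<1$, this is negligible compared with $c_LR_L/a_L\asymp K^pR_L$. By \eqref{eq:bias},
\begin{equation}
\label{eq:fixedbias}
\|b(f_0)\|\gtrsim\frac{n^{p/u+1/2-s}}{(\log n)^2},\qquad
\frac{\|b(f_0)\|}{v_n}\gtrsim\frac{n^{1-s-1/(2u)}}{(\log n)^2}.
\end{equation}
The last expression diverges if $\alpha>\alpha_0$, and Lemma~\ref{lem:spread} applies.

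(iii.) Now $\|b\|\to\infty$ by \eqref{eq:fixedbias}, while $v_n^2=n^{-2\alpha/u}\to0$. By Markov's inequality, for large $n$,
\[
\E_{f_0}\Pi_n(f:\|f-f_0\|\le C\,|\,Y)\le\frac{\sum_{k<N}(\sigma_k^2+\tau_k^2)}{(\|b\|-C)^2}\to0 .
\]

\section{Auxiliary lemmas}
\label{sec:aux}

The first lemma isolates an argument from \cite{knapik}.

\begin{lem}[spread and coverage]
\label{lem:spread}
Under Assumptions~\ref{ass:basic} and \ref{ass:prior},
\[
\sum_{k<N}\sigma_k^2\asymp\sum_{k<N}\tau_k^2\asymp\sum_{k<N}(\sigma_k^2-\tau_k^2)\asymp v_n^2 .
\]
Along any sequence $f_0^n\in S^\beta$, the coverage tends to $1$ if $\|b(f_0^n)\|\ll v_n$, and to $0$ if $\|b(f_0^n)\|\gg v_n$.
\end{lem}

\begin{prf}
The three summands are $c_k$, $c_k^2$ and $c_k(1-c_k)$, each divided by $na_k^2$. The upper bounds follow from \eqref{eq:ck} and $u>2p+1$. The lower bounds follow by summing over $K/2\le k<K$.

Also $\tau_k^2\le\sigma_k^2\lesssim K^{2p}/n=v_n^2/K$. Hence $\sum\sigma_k^2\zeta_k^2$ and $\|W_n\|^2=\sum\tau_k^2\zeta_k^2$ have variances $O(v_n^4/K)$. Since $r_{n,\gamma}^2$ is the $(1-\gamma)$-quantile of the former, Chebyshev's inequality gives
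\[
r_{n,\gamma}^2=\sum_{k<N}\sigma_k^2+o(v_n^2),\qquad
\|W_n\|^2=\sum_{k<N}\tau_k^2+o_P(v_n^2).
\]
So there are $c,C>0$ such that $r_{n,\gamma}-\|W_n\|\ge cv_n$ and $r_{n,\gamma}+\|W_n\|\le Cv_n$ with probability tending to one. The law of $W_n$ does not depend on the signal, and the coverage is $\mathbb P(\|b+W_n\|\le r_{n,\gamma})$. Both claims follow from the triangle inequality.
\end{prf}

\begin{defn}
\label{def:fold}
A system folds $G\subset\{N,N+1,\dots\}$ onto $F\subset\{1,\dots,N-1\}$ at sample size $n$, if $\psi_j=\sum_{k\in F}\psi_k$ on $X_n$ for every $j\in G$.
\end{defn}

\begin{lem}[effect of folding]
\label{lem:fold}
Let Assumption~\ref{ass:basic} hold. Suppose that a nonempty set $G\subset[J,2J]$ is folded onto $F\subset[L,2L)$, where $\#F=L^{2\theta}$. Put $\delta:=J^{-s}\sqrt{\#G}$.
\begin{enumerate}[(i.)]
\item There is $h\in\B$ such that $Ah=0$ on $X_n$, $\|h\|\gtrsim(L^{p+\theta}\delta)\wedge L^{-\beta}$ and $\|Ah\|\gtrsim(L^{\theta}\delta)\wedge L^{-s}$.
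\item If $L\asymp K$, there is $f_0\in\B$ with $\|b(f_0)\|\gtrsim K^{p+\theta}\delta$.
\end{enumerate}
\end{lem}

\begin{prf}
Let
\[
v=\frac1{\#G}\sum_{j\in G}\frac{\varphi_j}{a_j},\qquad w=\sum_{k\in F}\frac{\varphi_k}{a_k}.
\]
Then $Av=Aw$ on $X_n$, and $v$ and $w$ involve disjoint sets of coordinates. Moreover,
\[
\|v\|_\beta\asymp\delta^{-1},\qquad\|w\|_\beta\asymp L^{s+\theta},\qquad
\|w\|\asymp L^{p+\theta},\qquad\|Aw\|=L^\theta .
\]
For (i.), take $h=c(\delta\wedge L^{-s-\theta})(w-v)$ with a small constant $c>0$. For (ii.), take $f_0=c\delta v$. For $k\in F$ we then have $f_{0,k}=0$ and $R_k=c\delta$. Thus $b_k\asymp K^p\delta$ by \eqref{eq:ck} and \eqref{eq:bias}, and it remains to sum the squares over $F$.
\end{prf}

The next lemma is a variant of the usual sieve for $\mathcal B$-free integers, cf.\ \cite{erdos}.

\begin{lem}[infinitely many congruence conditions]
\label{lem:sieve}
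Let $\I$ be a set of primes with $\sum_{n\in\I}1/n<\infty$, and let $D\subset\mathbb Z$ be finite. For each $n\in\I$ let $\Omega_n$ be a nonempty set of residues modulo $n$. Suppose that, for all but finitely many $n$, the set $\Omega_n$ contains every residue not represented in $D$. Then infinitely many $\mu\in\mathbb N$ satisfy $(\mu\bmod n)\in\Omega_n$ for all $n\in\I$.
\end{lem}

\begin{prf}
Choose $T$ larger than the exceptional primes and such that $\#D\sum_{n\in\I,\,n>T}1/n\le1/2$. Let $Q$ be the product of the $n\in\I$ with $n\le T$. By the Chinese remainder theorem there is a positive integer $a$, larger than every element of $D$, such that all numbers $a+Qi$ satisfy the conditions for $n\le T$.

Consider $1\le i\le H$. If $a+Qi$ violates the condition for some $n>T$, then $n$ divides the positive integer $a+Qi-d$ for some $d\in D$. This forces $n\le CH$, with $C$ independent of $H$. As $n$ is coprime to $Q$, each pair $(n,d)$ excludes at most $H/n+1$ values of $i$. There are $o(H)$ primes up to $CH$. So at most $H/2+o(H)$ values are excluded, and we let $H\to\infty$.
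\end{prf}

On the uniform grid the product formula for sines gives
\begin{equation}
\label{eq:sine}
\begin{split}
\langle e_\nu,e_{\nu'}\rangle_n
&=\frac1{2n}\sum_{i=1}^{2n}\Big(\cos\frac{(\nu-\nu')\pi i}n-\cos\frac{(\nu+\nu')\pi i}n\Big)\\
&=\mathbf 1\{2n\mid\nu-\nu'\}-\mathbf 1\{2n\mid\nu+\nu'\}.
\end{split}
\end{equation}
Also $e_\nu=e_{\nu'}$ on the grid whenever $\nu\equiv\nu'\pmod{2n}$.

\begin{lem}[prescribed aliasing at prime sample sizes]
\label{lem:primes}
Let $\I$ be an infinite set of primes $n\ge5$ with $\sum_{n\in\I}1/n<\infty$. For each $n\in\I$ and each even $j\ge N_n$, let $t(j,n)<N_n$ be a positive even integer. There are a permutation $(\nu_j)$ of $\mathbb N$ with $\nu_j\equiv j\pmod2$, and a set $E=\{j_1,j_2,\dots\}$ with $j_{i+1}\ge2j_i$, with the following property. For every $n\in\I$, the functions $\psi_j=e_{\nu_j}$ satisfy \eqref{eq:DO} on the uniform grid, and $\psi_j=\psi_{t(j,n)}$ on this grid for all even $j\ge N_n$ outside $E$.
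\end{lem}

\begin{prf}
Set $\nu_j=j$ for odd $j$, and $\nu_{2l}=2\mu_l$. We construct a permutation $(\mu_l)$ of $\mathbb N$ such that, for all $l$ and all $n\in\I$,
\begin{enumerate}[(a)]
\item if $2l<N_n$, then $\mu_l\not\equiv0,\pm\mu_1,\dots,\pm\mu_{l-1}\pmod n$;
\item if $2l\ge N_n$ and $2l\notin E$, then $\mu_l\equiv\mu_{t(2l,n)/2}\pmod n$.
\end{enumerate}
This suffices. By \eqref{eq:sine}, sines with frequencies of different parity are orthogonal on the grid. Those with odd index below $N_n\le n$ are orthonormal, and by (a) so are those with even index below $N_n$. Property (b) gives the prescribed aliasing.

We proceed in stages. Suppose that distinct $\mu_1,\dots,\mu_{l_0}$ satisfying (a) and (b) have been chosen, with $l_0=0$ at the start. Let $y$ be the least positive integer not yet used, and pick an integer
\[
l_1>\max\{2l_0,y,\mu_1,\dots,\mu_{l_0}\}.
\]
We put $2l_1$ in $E$ and reserve position $l_1$ for $y$. For $l=l_0+1,\dots,l_1-1$ in turn, we choose $\mu_l$ larger than $y$ and than all earlier terms, subject to (a), (b) and
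\begin{enumerate}
\item[(c)] if $2l_1<N_n$, then $\mu_l\not\equiv\pm y\pmod n$.
\end{enumerate}
To see that this is possible, we check that each $n\in\I$ leaves an admissible residue.
\begin{itemize}
\item If $N_n\le2l$, only (b) applies. It prescribes one residue, which is already defined because $t(2l,n)/2<l$.
\item If $2l<N_n\le2l_1$, only (a) applies. It excludes at most $2l-1<n$ residues.
\item If $N_n>2l_1$, then (a) and (c) exclude the residues of the set $D=\{0,\pm y,\pm\mu_1,\dots,\pm\mu_{l-1}\}$. There are at most $2l+1<2l_1<n$ of them.
\end{itemize}
All but finitely many $n$ are of the third kind, so Lemma~\ref{lem:sieve} provides arbitrarily large admissible $\mu_l$.

Finally set $\mu_{l_1}=y$. Condition (b) is void at this position. To verify (a), let $n\ge N_n>2l_1$. Then $0<y<n$, and $0<|y\pm\mu_i|<n$ for $i\le l_0$. For $l_0<i<l_1$ we have $y\not\equiv\pm\mu_i\pmod n$ by (c). This completes the stage. Each stage uses the least unused integer, so $(\mu_l)$ is a permutation.
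\end{prf}

\begin{lem}[aliasing on nested grids]
\label{lem:all}
Let $q>1$ and $1\le L_n<N_n$. There is a rearranged sine basis that satisfies \eqref{eq:DO} on the uniform grid for all $n\ge4$ and, for infinitely many $n$, folds $\{J_n+1,\dots,2J_n\}$ onto $\{L_n\}$, where $J_n\asymp n^{1/(q-1)}$.
\end{lem}

\begin{prf}
Fix $C$ with $N_n\le Cn^{1/q}$ for all $n$. We will ensure that
\begin{equation}
\label{eq:growth}
\nu_j\le j\vee(j/C)^q\qquad\text{for all }j.
\end{equation}
Then $j<N_n$ implies $\nu_j<n$, and \eqref{eq:DO} follows from \eqref{eq:sine}.

Put $J_n=\lceil(3C^qn)^{1/(q-1)}\rceil$. Suppose that finitely many distinct terms $\nu_1,\nu_2,\dots$ satisfying \eqref{eq:growth} have been chosen. Take $n$ so large that $J_n$ exceeds $N_n$, the number of these terms, and all their values. Fill the free positions $j\le J_n$ in order, each with the least unused positive integer. These terms satisfy $\nu_j\le j$. Then set
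\[
\nu_j=\nu_{L_n}+2nj,\qquad J_n<j\le2J_n .
\]
These values are distinct and exceed all earlier ones. Since $\nu_{L_n}<n$, they satisfy $\nu_j\le3nj\le(j/C)^q$. They are congruent to $\nu_{L_n}$ modulo $2n$, which gives the folding. We repeat this step indefinitely. Each step uses the least unused integer, so we obtain a permutation.
\end{prf}

\begin{lem}[prescribed aliasing at all sample sizes]
\label{lem:peano}
For $n\ge4$ let $F_n\subset\{1,\dots,N_n-1\}$, and put $B_j:=\sqrt2\max(\{1\}\cup\{\#F_n:N_n\le j\})$. There are continuous orthonormal functions $\psi_j$ on $[0,1]$ with $\|\psi_j\|_\infty\le B_j$, and designs $X_n$, such that for every $n\ge4$ the relation \eqref{eq:DO} holds and $\{N_n,N_n+1,\dots\}$ is folded onto $F_n$.
\end{lem}

\begin{prf}
We use the idea of \cite{steinhaus}. Hilbert's curve $(H_1,H_2):[0,1]\to[0,1]^2$ is continuous and maps Lebesgue measure to Lebesgue measure, see \cite{sagan}. Let $T_j=H_1\circ H_2^{j-1}$, where the power denotes iteration. By induction, $(T_1,\dots,T_j,H_2^j)$ is uniformly distributed on $[0,1]^{j+1}$. Thus the $T_j$ are continuous, independent and uniform. The image of the map $(T_j)_{j\ge1}$ is compact and has full product measure, so it is all of $[0,1]^{\mathbb N}$.

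Define $\psi_j=\chi_j\circ T_j$, where
\[
\chi_j(t):=B_j\operatorname{sgn}(2t-1)\,|2t-1|^{(B_j^2-1)/2}.
\]
The function $\chi_j$ is continuous with range $[-B_j,B_j]$, and $\int_0^1\chi_j=0$, $\int_0^1\chi_j^2=1$. By independence the $\psi_j$ are orthonormal. Every point of $\prod_j[-B_j,B_j]$ equals $(\psi_j(x))_{j\ge1}$ for some $x$. For each $n$ we can therefore choose $x_1,\dots,x_n$ with
\[
\psi_k(x_i)=e_k(i/n)\quad(k<N_n),\qquad
\psi_j(x_i)=\sum_{k\in F_n}e_k(i/n)\quad(j\ge N_n).
\]
These points are distinct, because $(e_1,e_2)$ is injective on $(0,1]$. The folding holds by construction, and \eqref{eq:DO} follows from \eqref{eq:sine}.
\end{prf}

\begin{thebibliography}{99}

\bibitem{cavalier}
L.~Cavalier, Nonparametric statistical inverse problems, Inverse Problems 24 (2008) 034004.

\bibitem{knapik}
B.~T. Knapik, A.~W. van~der Vaart, J.~H. van Zanten, Bayesian inverse problems with Gaussian priors, Ann. Statist. 39 (2011) 2626--2657.

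\bibitem{gvy}
S.~Gugushvili, A.~W. van~der Vaart, D.~Yan, Bayesian inverse problems with partial observations, arXiv:1802.08993 (2018).

\bibitem{yan}
D.~Yan, Bayesian Inference for Gaussian Models: Inverse Problems and Evolution Equations, Ph.D. thesis, Leiden University, 2020.

\bibitem{reiss}
M.~Rei\ss, Asymptotic equivalence for nonparametric regression with multivariate and random design, Ann. Statist. 36 (2008) 1957--1982.

\bibitem{devore}
R.~DeVore, R.~D. Nowak, R.~Parhi, G.~Petrova, J.~W. Siegel, Optimal recovery meets minimax estimation, arXiv:2502.17671 (2025).

\bibitem{kolomoitsev}
Y.~Kolomoitsev, Sampling recovery for intersections of Lipschitz classes in the low-smoothness regime, arXiv:2611.17531 (2026).

\bibitem{sloan}
I.~H. Sloan, Polynomial interpolation and hyperinterpolation over general regions, J. Approx. Theory 83 (1995) 238--254.

\bibitem{groechenig}
K.~Gr\"ochenig, Sampling, Marcinkiewicz--Zygmund inequalities, approximation, and quadrature rules, J. Approx. Theory 257 (2020) 105455.

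\bibitem{dku}
M.~Dolbeault, D.~Krieg, M.~Ullrich, A sharp upper bound for sampling numbers in $L_2$, Appl. Comput. Harmon. Anal. 63 (2023) 113--134.

\bibitem{bkuv}
G.~Byrenheid, L.~K\"ammerer, T.~Ullrich, T.~Volkmer, Tight error bounds for rank-1 lattice sampling in spaces of hybrid mixed smoothness, Numer. Math. 136 (2017) 993--1034.

\bibitem{erdos}
P.~Erd\H{o}s, On the difference of consecutive terms of sequences defined by divisibility properties, Acta Arith. 12 (1966) 175--182.

\bibitem{steinhaus}
H.~Steinhaus, La courbe de Peano et les fonctions ind\'ependantes, C. R. Acad. Sci. Paris 202 (1936) 1961--1963.

\bibitem{ku}
D.~Krieg, M.~Ullrich, Approximation of functions: optimal sampling and complexity, arXiv:2602.02066 (2026).

\bibitem{bm}
G.~Blanchard, N.~M\"ucke, Optimal rates for regularization of statistical inverse learning problems, Found. Comput. Math. 18 (2018) 971--1013.

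\bibitem{sagan}
H.~Sagan, Space-Filling Curves, Springer, 1994.

\end{thebibliography}

\end{document}
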